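# GLOBAL MINIMIZATION OF SMOOTH FUNCTIONS OF THREE OR MORE VARIABLES AT THE OPTIMAL WORST-CASE RATE BY A SINGLE DESCENT ON A NONSMOOTH FILLED FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper pursues the aim of the filled function method of [1], which is to reach a global minimizer by local descent on an auxiliary function. Let $F$ be a function on $[0,1]^n$, $n\geqslant3$, with a Lipschitz gradient, scaled by known bounds on its derivatives. We construct one nonsmooth function $P$ of $2n+3$ variables, each value of which uses at most four values of $F$. From every initial point, the projected gradient method with unit step decreases $P$ to the global minimum $F^*$ of $F$, and a point $\hat x_k$ read off the $k$-th iterate satisfies

$$F(\hat x_k)-F^*=O(k^{-2/n}). \tag{0.1}$$

This is the best worst-case order for any method with boundedly many evaluations per step. One auxiliary variable tends to infinity; a second function, on a bounded domain, gives convergence without the rate.

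Two lower bounds explain the form of $P$. If an auxiliary function is never below $F^*$, and it and the descent depend continuously on $F$, then from given initial points its values fail to approach $F^*$ for some $F$. If its evaluation points are Lipschitz functions of its variables, as in [1], then a local descent with sufficient decrease cannot beat the order $k^{-1/(n-1)}$. The rate (0.1) extends to nonlinearly constrained problems which have an exact penalty function, at the cost of one convex subproblem per evaluation.

## § 1. Introduction

A descent method normally ends at a local minimizer. The filled function method tries to overcome this by changing the function and keeping the descent. Ge [1] treats the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\leqslant p'),\qquad c_i(x)\geqslant0\ \ (p'<i\leqslant p) \tag{1.1}$$

through the exact penalty function

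$$\Phi(x)=f(x)+V(x),\qquad V(x)=\sum_{i\leqslant p'}\mu_i|c_i(x)|+\sum_{i>p'}\mu_i\max(0,-c_i(x)). \tag{1.2}$$

At a local minimizer $x_1^*$ he minimizes the filled function

$$\frac1{r+\Phi(x)}\exp(-\|x-x_1^*\|^2/\rho^2), \tag{1.3}$$

introduced for smooth problems in [2]. His theory concerns the position of the minimizers and saddle points of (1.3). It does not show that a descent from the prescribed initial points reaches a lower basin. Later filled functions [3, 4] have a better global shape, and convergence with probability one is obtained by a randomized algorithm in [5].

Auxiliary variables have also been used to remove nonglobal minimizers. The results of [6, 8] concern particular models of sufficient size. The construction of [7] is general, but it needs the optimal value, and a descent can escape to infinity without approaching that value. The global convergence of gradient flow in [9] holds in the limit of infinitely many particles.

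Here we ask whether there is one fixed auxiliary function, built from a few values of the objective, on which a single deterministic descent always finds the global minimum, and how fast that descent can be. We know of no earlier answer. We prove that it can be as fast, in worst-case order, as the best of all global methods. We also prove that this is impossible for smooth auxiliary functions and for those of the classical form.

Several ideas are borrowed. The optimal order $k^{-2/n}$ and the device of hiding a narrow well are classical [10, 11]. Discrete processes are built into the graph of a function in [12, 13], for the purpose of proving hardness. A spare component is used to leave a nonglobal point in [6]. Topological lower bounds on branching go back to Smale [14].

Section 2 constructs the function and proves (0.1). Section 3 proves the lower bounds. Section 4 gives the algorithm for (1.1) and the variant with a bounded domain. Section 5 concludes.

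Throughout, $\Omega=[0,1]^n$ and $F^*=\min_\Omega F$. The class $\mathcal F$ consists of the continuously differentiable functions on $\Omega$ with

$$\|\nabla F(x)\|\leqslant\tfrac12,\qquad\|\nabla F(x)-\nabla F(y)\|\leqslant\tfrac12\|x-y\|. \tag{1.4}$$

Every function with a Lipschitz gradient belongs to $\mathcal F$ after division by a large enough constant.

## § 2. The Global Minimization by a Single Descent

We first say what is meant by an auxiliary function and by a descent on it.

**Definition 1.** *An auxiliary function with $\nu$ evaluations consists of a set $Z$ in a Euclidean space, sets $Q(z)\subset\Omega$ of at most $\nu$ points, and functions $P_F:Z\to R$ for $F\in\mathcal F$. The sets $Z$ and $Q(z)$ do not depend on $F$, and $P_F(z)=P_G(z)$ whenever $F=G$ in a neighbourhood of $Q(z)$.*

Thus derivatives of $F$ at the points of $Q(z)$ may be used. A function of the form (1.3) with fixed parameters has $Q(x)=\{x\}$.

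**Definition 2.** *Suppose $Z$ is closed and convex and $P=\min_vH_v$, where the pieces $H_v$ are continuously differentiable. A piece is active at $z$ if $H_v(z)=P(z)$. The gradient method with step $\eta$ is*

$$z_{k+1}=\Pi_Z\big(z_k-\eta\nabla H_{v_k}(z_k)\big), \tag{2.1}$$

*where $H_{v_k}$ is any piece active at $z_k$ and $\Pi_Z$ is the projection onto $Z$.*

If the gradients of the pieces have Lipschitz constant $1/\eta$, the usual estimate for a projected gradient step gives

$$P(z_{k+1})\leqslant H_{v_k}(z_{k+1})\leqslant P(z_k)-\frac1{2\eta}\|z_{k+1}-z_k\|^2. \tag{2.2}$$

In the rest of this section $n\geqslant3$. For $l=1,2,\dots$ the grid $\{0,2^{-l},\dots,1\}^n$ has an odd number of points on each side. Hence a back-and-forth path with steps of length $2^{-l}$ visits each of its points once, going from a given corner to the opposite one. Join these paths in the order of $l$, each starting where the last one ended, and write every point six times in succession. This gives a sequence $q_1,q_2,\dots$. The $l$-th grid takes $6(2^l+1)^n$ indices, so its indices satisfy

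$$2^{(l-1)n}\leqslant m\leqslant(3\cdot2^l)^n. \tag{2.3}$$

Put

$$\delta_m=m^{-1/n},\qquad d_m=(\delta_m/m)^{1/2},\qquad\lambda_m=\frac1{40m},\qquad h_m=\sum_{j\geqslant m}d_j^2. \tag{2.4}$$

Then $\|q_{m+1}-q_m\|\leqslant3\delta_m$ and $h_m\leqslant(n+1)\delta_m$. Fix a multiple $N$ of $6$, depending only on $n$, so large that for all $m\geqslant N$

$$d_{m+6}\geqslant0.99d_m,\qquad\delta_{m+2}\geqslant0.99\delta_m,\qquad\sqrt n\,\lambda_m+6d_m^2\leqslant\delta_m^2/2, \tag{2.5}$$

$$\sqrt n(\lambda_m-\lambda_{m+1})+4d_N(d_m-d_{m+1})+2\delta_N(\delta_m-\delta_{m+1})\leqslant d_m^2/40. \tag{2.6}$$

Condition (2.5) can be met because $\lambda_m=\delta_m^n/40$ and $d_m^2=\delta_m^{n+1}$. Condition (2.6) can be met because $\lambda_m-\lambda_{m+1}\leqslant m^{-2}$ and the other two differences are at most $d_m^2$.

Let $\sigma_m=\sum_{j=N}^{m-1}d_j$, so that $\sigma_N=0$ and $\sigma_m\to\infty$. Define

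$$g_m(y)=\begin{cases}\|y\|^2/2,&\|y\|\leqslant\lambda_m,\\ \lambda_m\|y\|-\lambda_m^2/2,&\|y\|\geqslant\lambda_m,\end{cases}\qquad u(\theta)=\begin{cases}3,&\theta\leqslant3,\\3\cos\frac{\pi(\theta-3)}{10},&3\leqslant\theta\leqslant13,\\-3,&\theta\geqslant13.\end{cases} \tag{2.7}$$

Note that $-1<u'\leqslant0$ and that $u'$ has Lipschitz constant $0.3$. The variables are

$$z=(x_+,x_-,\sigma,\zeta,\xi)\in Z=\Omega\times\Omega\times[0,\infty)\times[0,2d_N]\times[-\delta_N,\delta_N].$$

The pieces are indexed by $v=(m,t,s)$, with $m\geqslant N$, $t\in\{0,1\}$ and $s=\pm$. The value $t=1$ is allowed only when $6$ divides $m$. Set

$$\begin{aligned}H_{m,t,s}(z)={}&F(x_s)+h_m+g_m(x_{-s}-q_m)+t\,d_m^2\,u\Big(\frac{F(x_s)-F(q_m)}{\delta_m^2}\Big)\\&+\tfrac12\big[(\sigma-\sigma_m)^2+(\zeta-2td_m)^2+(\xi-s\delta_m)^2\big].\end{aligned} \tag{2.8}$$

Our filled function is

$$P(z)=\min_{m,t,s}H_{m,t,s}(z). \tag{2.9}$$

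In a piece we call $x_s$ the leader and $x_{-s}$ the follower. The leader descends on $F$, while the term $h_m$ drives $\sigma$ along the grids. When $q_m$ is distinctly lower than the leader, a piece with $t=1$ holds $\sigma$ still and draws the follower to $q_m$. The variables $\zeta$ and $\xi$ ensure that every such delay, and every exchange of leader and follower, is paid for by a definite decrease of $F$. The rate depends on this last point.

**Lemma 1.** *Each piece has a gradient with Lipschitz constant $1$ and satisfies $H_{m,t,s}(z)\geqslant F(x_s)$. A unit step on this piece does not increase $F(x_s)$, moves $x_{-s}$ straight towards $q_m$ by the distance $\min(\lambda_m,\|x_{-s}-q_m\|)$, and sets*

$$(\sigma,\zeta,\xi)=(\sigma_m,\,2td_m,\,s\delta_m). \tag{2.10}$$

*Proof.* The piece is a sum of functions of the separate blocks $x_s$, $x_{-s}$ and $(\sigma,\zeta,\xi)$. The claims about the last two blocks are immediate. The first block contributes $\Theta(F(x_s))$, where $\frac12\leqslant\Theta'\leqslant1$ by (2.5), and $\Theta'$ has Lipschitz constant $0.3d_m^2/\delta_m^4\leqslant0.3$. Its gradient therefore has Lipschitz constant at most $\frac12+\frac{0.3}4<1$. The step in $x_s$ is a projected gradient step for $F$ with step size at most $1$, so it does not increase $F$. Finally, $h_m\geqslant3d_m^2$ by (2.5).

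**Lemma 2.** *The minimum (2.9) is attained, and an active piece satisfies $\sigma_{m-6}<\sigma<\sigma_{m+6}$, the left inequality being omitted if $m<N+6$. Hence $P$ is a continuous auxiliary function with four evaluations.*

*Proof.* Fix $z,t,s$. For all $m\geqslant N$ let $G_m$ be the expression (2.8) without the term containing $u$ and the term $\frac12(\sigma-\sigma_m)^2$. We have

$$|g_{m+1}(x_{-s}-q_{m+1})-g_m(x_{-s}-q_m)|\leqslant3\lambda_m\delta_m+\sqrt n(\lambda_m-\lambda_{m+1}),$$

and $3\lambda_m\delta_m=3d_m^2/40$. The changes of the terms in $\zeta$ and $\xi$ are bounded by the last two terms on the left of (2.6). Therefore

$$0.9d_m^2\leqslant G_m-G_{m+1}\leqslant1.1d_m^2. \tag{2.11}$$

In particular, for $i<j$ and $\Delta=\sigma_j-\sigma_i$,

$$0\leqslant G_i-G_j\leqslant1.1d_i\Delta. \tag{2.12}$$

Take $j=i+6$, so that $\Delta\geqslant5.9d_i$. If $\sigma\leqslant\sigma_i$, then

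$$H_{j,t,s}-H_{i,t,s}\geqslant\Delta^2/2-1.1d_i\Delta-6d_i^2>0.$$

If $\sigma\geqslant\sigma_j$, then $H_{i,t,s}-H_{j,t,s}\geqslant\Delta^2/2-6d_i^2>0$. Repeating these comparisons shows that every piece outside the stated range exceeds one inside it. The range is locally finite and contains at most two multiples of $6$. So $F$ is needed only at $x_+$, $x_-$ and two grid points determined by $\sigma$.

Now run (2.1) with $\eta=1$ from any $z_0\in Z$. Write $v_k=(m_k,t_k,s_k)$, let $\hat x_k$ be the leader of this piece at $z_k$, and put $a_k=F(\hat x_k)$.

**Lemma 3.** *Let $v_k=(m,t,s)$ and $v_{k+1}=(m',t',s')$, and put $u_j=u\big((a_{k+1}-F(q_j))/\delta_j^2\big)$.*

(i) *If $t=0$ and $t'=0$, then $m'=m+1$. If also $6$ divides $m'$, then $u_{m'}\geqslant-2$.*

(ii) *If $t=0$ and $t'=1$, then $m\leqslant m'\leqslant m+2$ and $u_{m'}\leqslant-2$.*

(iii) *If $t=1$ and $t'=0$, then $m'=m+1$ and $u_m\geqslant1.4$.*

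(iv) *If $t=1$ and $t'=1$, then $m'=m$ and $u_m<3$.*

(v) *If $s'=s$, then $a_{k+1}\leqslant a_k$, and $F(x_{-s})>F(x_s)-3\delta_m^2$ at $z_{k+1}$. If $s'=-s$, then $a_{k+1}\leqslant a_k-\delta_m^2$.*

*Proof.* All pieces are evaluated at $z_{k+1}$, where (2.10) holds. Put $D_j=(H_{j,0,s'}-H_{m,0,s'})/d_m^2$. From (2.5), (2.11) and (2.12),

$$D_m=0,\qquad-0.6\leqslant D_{m+1}\leqslant-0.4,\qquad D_{m+2}>-0.3,\qquad D_j>1\ \text{ for all other }j. \tag{2.13}$$

Indeed, for $j>m$ one has $D_j\geqslant b^2/2-1.1b$, where $b=(\sigma_j-\sigma_m)/d_m$. Here $b\geqslant1.99$ for $j=m+2$ and $b\geqslant2.98$ for larger $j$. For $j<m$ one has $D_j\geqslant0.5+0.9$. It follows that $t'=0$ always implies $m'=m+1$.

Suppose $t=0$. Then $\zeta=0$, and for every multiple $j$ of $6$

$$H_{j,1,s'}-H_{j,0,s'}=d_j^2(2+u_j). \tag{2.14}$$

This gives the inequalities for $u_{m'}$ in (i) and (ii). If $t'=1$, then $|m'-m|<6$ by Lemma 2, so (2.14) with $j=m'$ is at least $-1.03d_m^2$. Comparison with $H_{m+1,0,s'}$ gives $D_{m'}\leqslant0.63$. Hence $m\leqslant m'\leqslant m+2$.

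Suppose $t=1$. By Lemma 2, $t'=1$ implies $m'=m$. Since $\zeta=2d_m$, we have $H_{m,1,s'}-H_{m,0,s'}=d_m^2(u_m-2)$. Comparing $u_m-2$ with $D_{m+1}$ gives (iii) and (iv).

In all cases $m\leqslant m'\leqslant m+2$. Since $\xi=s\delta_m$,

$$H_{m',t',-s}-H_{m',t',s}=F(x_{-s})-F(x_s)+2\delta_m\delta_{m'}+e,\qquad|e|\leqslant\sqrt n\,\lambda_{m'}+6d_{m'}^2.$$

By (2.5), $\delta_m^2<2\delta_m\delta_{m'}+e<3\delta_m^2$. The left side is nonnegative if $s'=s$ and nonpositive if $s'=-s$. Also $F(x_s)\leqslant a_k$ at $z_{k+1}$, by Lemma 1. This proves (v).

Thus $a_k$ never increases and $m_k$ never decreases. The next lemma shows that the descent cannot pass a low grid point without profiting from it.

**Lemma 4.** *If $6$ divides $j$ and $m_0<j<m_k$, then $a_k<F(q_j)+13\delta_j^2$.*

*Proof.* By Lemma 3 the first index skips a value only when it increases by $2$ and lands on a multiple of $6$. So it takes the value $j$. Let $i$ be the last step with $m_i=j$; then $1\leqslant i<k$. If $t_i=0$, then $m_{i-1}=j-1$ and $t_{i-1}=0$, and we apply Lemma 3 (i) to $v_{i-1},v_i$. If $t_i=1$, we apply Lemma 3 (iii) to $v_i,v_{i+1}$. In either case $u_j>-3$, so the argument of $u$ is less than $13$. The claim follows because $a_k\leqslant a_{i+1}\leqslant a_i$.

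It remains to bound the delays. A *stop* is a maximal run $k',\dots,k''$ of consecutive steps with $t_k=1$. During a stop $m_k$ has a constant value $j$. Put $L_j=\lceil\sqrt n/\lambda_j\rceil$.

**Lemma 5.** *Every stop is finite. Let $\Delta a=a_{k'}-a_{k''+1}$. The stop has at most $L_j(1+\Delta a/\delta_j^2)$ steps. If $k'\geqslant1$, it has at most $2L_j\Delta a/\delta_j^2$ steps.*

*Proof.* After $L_j$ consecutive steps on the piece $(j,1,s)$ the follower is at $q_j$. If the same piece were chosen once more, Lemma 3 (iv) would give $F(x_s)-F(q_j)>3\delta_j^2$, contradicting Lemma 3 (v). So within the stop $s_k$ is constant for at most $L_j$ consecutive steps. Each change of $s_k$ lowers $a_k$ by at least $\delta_j^2$, and $a_k\geqslant F^*$. This proves finiteness and the first bound.

If $k'\geqslant1$, then by Lemma 3 (ii) and (iii) the value $u\big((a_k-F(q_j))/\delta_j^2\big)$ is at most $-2$ for $k=k'$ and at least $1.4$ for $k=k''+1$. Since $|u'|<1$, we get $\Delta a\geqslant3\delta_j^2$. The second bound now follows from the first.

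We can now prove the main theorem.

**Theorem 1.** *Suppose $n\geqslant3$ and $F\in\mathcal F$. Apply the gradient method with unit step to (2.9), from any $z_0\in Z$ and with any choice among active pieces. Then $P(z_k)$ and $F(\hat x_k)$ are nonincreasing, and for $k\geqslant k_0$*

$$0\leqslant F(\hat x_k)-F^*\leqslant Ck^{-2/n},\qquad0\leqslant P(z_k)-F^*\leqslant Ck^{-1/n}. \tag{2.15}$$

*The constant $C$ depends only on $n$, and $k_0$ depends only on $n$ and the initial value of $\sigma$.*

*Proof.* Monotonicity and the lower bounds follow from (2.2) and Lemmas 1 and 3. Every step $k\geqslant1$ with $t_k=0$ increases $m_k$, and all stops are finite. Hence $m_k\to\infty$. Let $K(M)$ be the first $k$ with $m_k\geqslant M$, and put $M_1=16^nm_0$.

Let $M\geqslant M_1$, and choose $l$ with $M^{1/n}/8<2^l\leqslant M^{1/n}/4$. By (2.3) all indices of the $l$-th grid lie strictly between $m_0$ and $M$. Let $x^*$ be a global minimizer and $q$ a nearest point of this grid. Coordinates of $x^*$ equal to $0$ or $1$ are shared by $q$, and the partial derivatives of $F$ in the other coordinates vanish at $x^*$. Hence

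$$F(q)-F^*\leqslant\tfrac14\|q-x^*\|^2\leqslant n4^{-l}/16.$$

One of the six indices of $q$ is a multiple $j$ of $6$, and $\delta_j\leqslant2^{1-l}$ by (2.3). Lemma 4 gives

$$a_{K(M)}-F^*\leqslant C_1M^{-2/n}, \tag{2.16}$$

with $C_1$ depending only on $n$.

Now count the steps with $M\leqslant m_k<2M$. At most $M$ of them have $t_k=0$. The others form stops with $k'\geqslant K(M)\geqslant1$, and the decreases $\Delta a$ of these stops add up to at most $a_{K(M)}-F^*$. By Lemma 5 and (2.16),

$$K(2M)-K(M)\leqslant M+2L_{2M}(2M)^{2/n}C_1M^{-2/n}\leqslant C_2M, \tag{2.17}$$

with $C_2$ depending only on $n$. Therefore $K(M)\leqslant K(M_1)+C_2M$ for $M=2^iM_1$, $i\geqslant0$.

The same count, using $a_0-F^*\leqslant\sqrt n/2$ and the first bound of Lemma 5 for a possible initial stop, bounds $K(M_1)$ in terms of $n$ and $m_0$. By Lemma 2, $m_0$ is bounded in terms of $n$ and the initial $\sigma$.

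For $k\geqslant2K(M_1)+2C_2M_1$ take the largest $M=2^iM_1$ with $C_2M\leqslant k/2$. Then $K(M)\leqslant k$ and $m_k\geqslant M>k/(4C_2)$. So (2.16) gives the first estimate in (2.15). Finally, by Lemma 1 and (2.5),

$$P(z_{k+1})\leqslant H_{v_k}(z_{k+1})\leqslant a_k+h_{m_k}+\sqrt n\,\lambda_{m_k}+3d_{m_k}^2\leqslant a_k+(n+2)\delta_{m_k},$$

which gives the second. Theorem 1 follows.

## § 3. The Limits of Smooth and Classical Filled Functions

The function (2.9) is nonsmooth even though $F$ is smooth. It also evaluates $F$ at points which move much faster than its variables. We show that neither feature can be dropped.

Fix a $C^\infty$ function $\varphi\geqslant0$ supported in the open unit ball, with maximum $\kappa>0$, whose gradient and Hessian have norm at most $\frac12$. The *well* on a ball in $\Omega$ with centre $y$ and radius $\rho$ is $-\rho^2\varphi((x-y)/\rho)$. A combination of wells on disjoint balls, with coefficients in $[0,1]$, belongs to $\mathcal F$. We write $P_0$ for $P_F$ with $F\equiv0$.

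**Theorem 2.** *Suppose $P$ is an auxiliary function with $\nu$ evaluations. For each $F\in\mathcal F$ let $z_k^i(F)$, $i=1,\dots,r$, be sequences along which $P_F$ is nonincreasing. Suppose that the maps*

$$(b,z)\mapsto P_{F_b}(z),\qquad b\mapsto z_k^i(F_b) \tag{3.1}$$

*are continuous whenever $F_b\in\mathcal F$ depends linearly on $b$ in a finite-dimensional cube. Then there is a $C^\infty$ function $F\in\mathcal F$ such that*

$$F^*\leqslant-c(r\nu)^{-2/n},\qquad P_F(z_k^i(F))\geqslant\inf P_0\quad\text{for all }i,k, \tag{3.2}$$

*where $c>0$ depends only on $n$. In particular, if $P_G\geqslant G^*$ for all $G\in\mathcal F$, then*

$$P_F(z_k^i(F))-F^*\geqslant c(r\nu)^{-2/n}\quad\text{for all }i,k. \tag{3.3}$$

*Proof.* Let $M=r\nu+1$. Choose $M$ disjoint closed balls in $\Omega$ with a common radius $\rho\geqslant c'M^{-1/n}$, where $c'>0$ depends only on $n$. Let $W_1,\dots,W_M$ be their wells, and put

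$$F_b=\sum_jb_jW_j,\qquad B=\{b\in[0,1]^M:\max_jb_j=1\}.$$

For $b\in B$ we have $F_b^*=-\kappa\rho^2$, which gives the first inequality in (3.2). Radial projection identifies $B$ with the standard simplex and preserves the faces $b_j=0$.

For $S\subset\{1,\dots,M\}$ let $F_{b,S}=\sum_{j\in S}b_jW_j$. Fix $k$. Let $A_j$ be the set of $b\in B$ for which there are $i$ and $S$ with

$$P_{F_{b,S\cup\{j\}}}(z)\ne P_{F_{b,S}}(z),\qquad z=z_k^i(F_b). \tag{3.4}$$

By (3.1) the set $A_j$ is open in $B$, and it misses the face $b_j=0$. Also, (3.4) requires $Q(z)$ to meet the $j$-th ball. The $r$ iterates have at most $r\nu<M$ evaluation points in all, so no point belongs to every $A_j$.

We claim that the $A_j$ do not cover $B$; this is a form of the Knaster–Kuratowski–Mazurkiewicz lemma [15]. Otherwise a subordinate partition of unity would define a continuous map of the simplex to itself which sends every face into itself. Such a map is onto, by Brouwer's theorem. A preimage of the barycentre would then lie in every $A_j$.

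Take $b$ outside all the $A_j$. Removing the wells one by one does not change the value of $P$ at any $z=z_k^i(F_b)$, so $P_{F_b}(z)=P_0(z)$. Hence

$$B_k=\{b\in B:\ P_{F_b}(z_k^i(F_b))\geqslant\inf P_0\ \text{ for all }i\}$$

is nonempty. It is compact by (3.1), and $B_{k+1}\subset B_k$ because the sequences descend. Any $b\in\bigcap_kB_k$ gives (3.2). If $P_G\geqslant G^*$ for all $G$, then $\inf P_0\geqslant0$, and (3.3) follows.

The hypotheses hold for the projected gradient method from $r$ fixed initial points whenever $P$ and $\nabla_zP$ are continuous in $(b,z)$ and the fixed step gives descent. The number of variables is arbitrary and $Z$ may be unbounded.

The order in (3.3) is already attained by taking the best of about $r\nu$ grid points. So, measured by the value reached in the worst case, an infinitely long smooth descent gains only a constant factor over no descent at all.

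The theorem does not cover methods which branch on the data, such as backtracking or the tests between the stages of [1]. Nor does it exclude convergence from almost every initial point for each fixed $F$.

We turn to the evaluation points. Consider a deterministic method which starts from a fixed $z_0$ and produces iterates $z_k$ and approximate solutions $\hat x_k\in\Omega$. Call it *local* if $z_{k+1}$ and $\hat x_k$ are determined by $z_0,\dots,z_k$ and by $F$ in an arbitrarily small neighbourhood of $Q(z_0)\cup\dots\cup Q(z_k)$. The method of Theorem 1, with a fixed rule for ties, is local. Part (i) below is the classical bound [10].

**Theorem 3.** *Suppose $n\geqslant2$, and a local method is applied to an auxiliary function with $\nu$ evaluations. For $k\geqslant1$ let $E_k=\sup_{F\in\mathcal F}[F(\hat x_k)-F^*]$.*

(i) *$E_k\geqslant c(\nu k)^{-2/n}$, where $c>0$ depends only on $n$.*

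(ii) *Suppose further that $Q(z)=\{\psi_1(z),\dots,\psi_\nu(z)\}$ with Lipschitz maps $\psi_i$, that $P_0$ is bounded below, and that for some $\alpha>0$ the method satisfies*

$$P_F(z_{k+1})\leqslant P_F(z_k)-\alpha\|z_{k+1}-z_k\|^2. \tag{3.5}$$

*Then $E_k\geqslant c'k^{-1/(n-1)}$, where $c'>0$ does not depend on $k$.*

*Proof.* Run the method on $F\equiv0$. Suppose an open ball of radius $\rho$ in $\Omega$ avoids $Q(z_0),\dots,Q(z_k)$ and $\hat x_k$. For the well on this ball the method produces the same $\hat x_k$, so $E_k\geqslant\kappa\rho^2$. There are at most $\nu(k+1)+1$ points to avoid. A comparison of volumes gives such a ball with $\rho$ of order $(\nu k)^{-1/n}$, which proves (i).

Under the assumptions of (ii), the sum $\sum_j\|z_{j+1}-z_j\|^2$ is finite. By the Cauchy–Schwarz inequality, the points $\psi_i(z_0),\dots,\psi_i(z_k)$ lie on a polygonal line of length $O(\sqrt k)$. The $\rho$-neighbourhood of these $\nu$ lines and of $\hat x_k$ has volume $O(\rho^n+\sqrt k\,\rho^{n-1})$. If $\rho<\frac14$ is a small enough multiple of $k^{-1/(2n-2)}$, this neighbourhood does not cover $[\frac14,\frac34]^n$. An uncovered point is the centre of the required ball.

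Thus the first estimate in (2.15) has the optimal order. To reach accuracy $\varepsilon$, the descent on (2.9) takes $O(\varepsilon^{-n/2})$ steps. A descent as in (ii), on a function which evaluates $F$ only at its own variables, needs at least a multiple of $\varepsilon^{-(n-1)}$ steps in the worst case. This is a larger order exactly when $n\geqslant3$.

## § 4. The Algorithm and Practical Consideration

We return to the constrained problem (1.1). Suppose $f$ and the $c_i$ have Lipschitz gradients on $\Omega$, with constants $L_f$ and $L_{c_i}$. Let $L>0$ be at least $L_f+\sum_i\mu_iL_{c_i}$. The function $\Phi$ is a maximum of finitely many functions whose gradients have Lipschitz constant $L$, so $\Phi(y)+\frac L2\|y\|^2$ is convex. Hence the Moreau envelope [16]

$$E(x)=\min_{y\in\Omega}\big[\Phi(y)+L\|y-x\|^2\big] \tag{4.1}$$

is given by a strongly convex problem with modulus $L$. Its solution $Y(x)$ has Lipschitz constant $2$, and $\nabla E(x)=2L(x-Y(x))$. It follows that

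$$F=E/(12L\sqrt n)\in\mathcal F. \tag{4.2}$$

The steps of the method are these.

1. Define $F$ by (4.2). Choose any $x_+,x_-\in\Omega$. Set $\sigma=\zeta=\xi=0$ and $k=0$.

2. Evaluate $F$ at $x_+$, $x_-$ and the at most two grid points of Lemma 2. Find an active piece $(m,t,s)$ of (2.9).

3. Take $y_k=Y(x_s)$ as the current approximation. Stop if $k$ has reached a preset number.

4. Make the step (2.1) with $\eta=1$. Set $k\leftarrow k+1$ and go to 2.

There are no restarts, and no parameter is adjusted during the run.

**Theorem 4.** *Suppose $n\geqslant3$, the functions in (1.1) have Lipschitz gradients, and (1.1) is feasible with optimal value $f^*$. Suppose the penalty is already exact with the weights $\mu_i/2>0$, that is, $f+V/2\geqslant f^*$ on $\Omega$. If the subproblems (4.1) are solved exactly, then*

$$|f(y_k)-f^*|\leqslant C'Lk^{-2/n},\qquad V(y_k)\leqslant2C'Lk^{-2/n}\qquad(k\geqslant k_0), \tag{4.3}$$

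*where $C'$ and $k_0$ depend only on $n$. Every limit point of $y_k$ is a constrained global minimizer.*

*Proof.* We have $\min E=\min\Phi=f^*$ and $\Phi(Y(x))\leqslant E(x)$. Theorem 1 gives $\Phi(y_k)-f^*\leqslant\varepsilon_k$, where $\varepsilon_k=12L\sqrt n\,Ck^{-2/n}$. Since $\Phi\geqslant f^*+V/2$, we get $V(y_k)\leqslant2\varepsilon_k$. The inequalities $f^*-V/2\leqslant f\leqslant\Phi$ then give $|f(y_k)-f^*|\leqslant\varepsilon_k$. The last claim follows by continuity.

In Theorem 1 the variable $\sigma$ tends to infinity, and the step is matched to the function. Convergence alone needs neither, as the following simpler function shows.

Let $n\geqslant1$ and let $q_m$ be the grid sequence of Section 2. For $1/\sigma=m+\tau$, with $m$ an integer and $0\leqslant\tau\leqslant1$, put

$$w(\sigma)=q_m+(q_{m+1}-q_m)\sin^2(\pi\tau/2).$$

Let $\chi(e)=\sqrt{1+\max(0,e)^2}-1$. On $\Omega\times\Omega\times[0,\frac12]$ define

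$$H(x,y,\sigma)=F(x)+\sigma^5\Big(1+\frac{\|y-w(\sigma)\|^2}n\Big)-\sigma^4\chi(e),\qquad e=F(x)-F(w(\sigma))-2\sigma^5, \tag{4.4}$$

with $H(x,y,0)=F(x)$, and set

$$\tilde P(x,y,\sigma)=\min\{H(x,y,\sigma),\,H(y,x,\sigma)\}. \tag{4.5}$$

The derivative $w'$ is $O(\sigma^{-2})$, has local Lipschitz constant $O(\sigma^{-4})$, and vanishes at $\sigma=1/m$. The factors $\sigma^4$ and $\sigma^5$ absorb this growth. So for $F\in\mathcal F$ the gradient of $H$ has a Lipschitz constant $\Lambda$ depending only on $n$, and $\partial_\sigma H(x,y,0)=0$.

**Theorem 5.** *Suppose $F\in\mathcal F$ and $0<\eta\leqslant1/(2\Lambda)$. From every initial point with $\sigma>0$, the gradient method with step $\eta$ decreases $\tilde P$ to $F^*$, and $\min(F(x_k),F(y_k))\to F^*$.*

*Proof.* Since $\chi(e)\leqslant\max(0,e)\leqslant F(x)-F^*$, we have $\tilde P\geqslant F^*$. By (2.2) the steps tend to zero. So every limit point is a stationary point, on the box, of a piece active there, say $H(x,y,\sigma)$.

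Suppose $\sigma>0$ at such a point. Stationarity in $y$ gives $y=w(\sigma)$. The other piece is then at most $F(w(\sigma))+2\sigma^5$, so activity gives $e+\sigma^5\leqslant\sigma^4\chi(e)$. This forces $e<0$. But then $\partial_\sigma H=5\sigma^4>0$, contradicting stationarity.

Hence the last coordinates $\sigma^{(k)}$ of the iterates tend to $0$. They stay positive, because $|\partial_\sigma H|\leqslant\Lambda\sigma$ gives $\sigma^{(k+1)}\geqslant\sigma^{(k)}/2$.

Label the two points so that the piece used at step $k$ is $H(x_k,y_k,\sigma^{(k)})$. Then $F(x_k)$ and $\tilde P(z_k)$ have the same limit. Suppose it is $F^*+3\gamma$ with $\gamma>0$. There are arbitrarily large $m$ with $F(q_m)<F^*+\gamma$. For each large such $m$ there is a step with

$$\sigma^{(k)}\geqslant1/m>\sigma^{(k+1)}, \tag{4.6}$$

and $k\to\infty$ as $m\to\infty$. Since $w'(1/m)=0$, for large $m$

$$\partial_\sigma H(x_k,y_k,1/m)\leqslant11m^{-4}-4m^{-3}\chi(\gamma)<0.$$

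The map $\sigma\mapsto\sigma-\eta\,\partial_\sigma H(x_k,y_k,\sigma)$ is nondecreasing. Therefore $\sigma^{(k+1)}\geqslant1/m$, which contradicts (4.6) and completes the proof.

These functions are offered as existence results, and their constants have not been tuned for computation. Both contain a search over finer and finer grids. Theorem 3 (i) shows that a search of this size cannot be avoided in the worst case.

## § 5. Conclusion

We have examined whether local descent on a filled function can carry out a whole global minimization. For functions with Lipschitz gradient on a cube of dimension at least three, it can. One nonsmooth function with four evaluations suffices, from every initial point, and the descent attains the best worst-case order of any method. The same rate holds for nonlinear constraints when the penalty is exact.

Nonsmoothness entered the theory of [1] as a difficulty caused by the constraints. By Theorem 2 it is needed even without constraints, if a fixed-step gradient descent from given initial points is always to decrease to the global minimum.

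We have not determined whether the optimal order can be attained on a bounded domain, or by the values $P(z_k)$ themselves.
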